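# Super-Linear Convergence in Non-Convex Structured Sparsity: A Proof From One Monotone Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Zheng, Wang, Tang, Zhou and Lin solve structured sparsity problems with non-convex surrogates by an accelerated fixed point iteration. Their main theorem states that the plain iteration converges linearly, while the accelerated one converges super-linearly and obeys a global geometric bound. We give a short, self-contained proof of the whole theorem. The factor by which a plain step reduces the error is a chord slope of a concave function, so it is monotone. One substitution expresses the accelerated error through two values of this factor, and every assertion can then be read off. The proof differentiates neither iteration map and needs no second derivative of the surrogate. It also yields global optimality, an explicit super-linear bound, and an error bound at termination.

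**Index Terms**—Structured sparsity, non-convex surrogate, Steffensen's method, super-linear convergence

## 1 Introduction

Many recovery problems ask for a matrix with few non-zero columns. Counting these columns gives a discontinuous objective, so the count is commonly replaced by a sum of concave functions of the column norms. Algorithms for the resulting models repeatedly solve a non-convex problem in one variable, and their cost depends on how quickly this can be done.

Lu et al. [2] solved the scalar problem by a fixed point iteration. Zhang et al. [1] accelerated that iteration and proved super-linear convergence from a prescribed starting point [1, Theorem 1]. Their analysis begins with two lists of auxiliary properties and a proposition imported from [2]. It then establishes a limit of the accelerated map, a contraction estimate, and a limit of the derivative of that map.

The accelerated map is Aitken's $\Delta^2$ transform [3], and iterating it is Steffensen's method [4]. Two classical lines of work are therefore relevant. The first is local. Writing the transform in terms of consecutive error ratios is the textbook way to show that it accelerates linear convergence [5], and Sidi [6] gives a short analysis of the smooth case by divided differences. The second uses convexity. Păvăloiu [7], [8] obtains monotone convergence of Steffensen-type methods, including for non-smooth equations. Aravkin et al. [9, Theorem A.1] prove super-linear convergence of the Newton and secant methods for convex equations.

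A proof of the theorem thus has two tasks: to control the iterates far from the limit, and to find the rate near it. We show that the textbook error-ratio calculation does both, once the ratio is seen to be monotone and the denominator is split into two positive terms. The contributions are as follows.

- First, we prove all three parts of [1, Theorem 1] from one elementary lemma and one identity. No result of the cited works is used.
- Second, the proof needs weaker hypotheses and identifies the constant in the geometric bound.
- Third, the same ratio gives three further guarantees for the algorithm.

Section 2 states the problem, and Section 3 contains the entire proof. Section 4 derives the further guarantees. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Problem Formulation

We keep the notation of [1]. For $\lambda>0$ and a matrix $Y$ with columns $\mathbf y_i$, the structured sparsity problem is

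$$\min_Z\ \frac12\|Y-Z\|_F^2+\lambda\sum_i\mathcal G(\|\mathbf z_i\|_2). \tag{1}$$

In [1], the surrogate $\mathcal G:[0,\infty)\to[0,\infty)$ is subject to three assumptions:

- **A1** $\mathcal G$ vanishes at $0$, is increasing, and is strictly concave;
- **A2** $\mathcal G$ has a strictly convex derivative on $(0,\infty)$;
- **A3** $\mathcal G$ has a continuous second derivative on $(0,\infty)$.

Problem (1) reduces, column by column, to the scalar problem

$$\min_{x\ge0}\ \mathcal F_y(x)=\frac12(y-x)^2+\lambda\mathcal G(x),\qquad y>0 \tag{2}$$

(see Section 4.1). The plain iteration map is $\mathcal J_1(x)=y-\lambda\mathcal G'(x)$, so that $\mathcal F_y'(x)=x-\mathcal J_1(x)$. The accelerated map is

$$\mathcal J_2(x)=\mathcal J_1(x)-\frac{\big(\mathcal J_1(\mathcal J_1(x))-\mathcal J_1(x)\big)\big(\mathcal J_1(x)-x\big)}{\mathcal J_1(\mathcal J_1(x))-2\mathcal J_1(x)+x}. \tag{3}$$

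They generate the sequences

$$x_{\rm L}^{(k+1)}=\mathcal J_1(x_{\rm L}^{(k)}),\qquad x_{\rm G}^{(k+1)}=\mathcal J_2(x_{\rm G}^{(k)}),\qquad x_{\rm L}^{(0)}=x_{\rm G}^{(0)}=y.$$

Derivatives at $0$ mean right limits, which may be infinite. Put

$$\mathscr S=\{x\in[0,y]:\mathcal F_y'(x)=0\},\qquad \bar x_y=\max\mathscr S,\qquad a_0=\max\{x:\mathcal J_1'(x)=1\text{ or }x=0\}.$$

Theorem 1 of [1] assumes A1–A3, $\mathscr S\neq\emptyset$ and $\mathcal F_y'(a_0)<0$. It asserts that

1. $x_{\rm L}^{(k)}\to\bar x_y$ at an asymptotically linear rate;
2. $x_{\rm G}^{(k)}\to\bar x_y$ at an asymptotically super-linear rate;
3. $|x_{\rm G}^{(k)}-\bar x_y|=O(\rho^k)$ for some $\rho\in(0,1)$.

We assume only the following, which those hypotheses imply with $a=a_0$.

- **H** A1 and A2 hold, and $\mathcal F_y'(a)<0$ for some $a\ge0$.

## 3 A Short Proof of the Convergence Theorem

### 3.1 Error Ratio Characterization

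We first describe the factor by which one plain step multiplies the error.

**Lemma 1.** *Under H, the point $r=\bar x_y$ exists and lies in $(0,y)$. The function*

$$\mathcal P(x)=\frac{\mathcal J_1(x)-r}{x-r},\qquad x>0,\ x\ne r,$$

*is positive and strictly decreasing, and $\rho=\lim_{x\downarrow r}\mathcal P(x)$ lies in $(0,1)$.*

**Proof.** By A1, $\mathcal G'$ is strictly decreasing and positive, so $\mathcal J_1$ is strictly increasing and less than $y$. By A2, $\mathcal J_1$ is strictly concave, hence continuous, on $(0,\infty)$.

Hypothesis H says that $\mathcal J_1(a)>a$. If $a=0$, this inequality persists for small positive $a$, so we may take $a>0$. Since $a<\mathcal J_1(a)<y$ and $\mathcal J_1(y)<y$, continuity gives a largest fixed point of $\mathcal J_1$ in $(a,y)$. This point is $r$.

Thus $\mathcal P(x)$ is the slope of the chord of $\mathcal J_1$ between $r$ and $x$. It is positive because $\mathcal J_1$ is strictly increasing, and strictly decreasing in $x$ because $\mathcal J_1$ is strictly concave. Hence $\rho$ exists, and

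$$0<\mathcal P(y)<\rho\le\mathcal P(a)=\frac{r-\mathcal J_1(a)}{r-a}<1.\qquad\square$$

### 3.2 Convergence Analysis

**Theorem 1.** *Assume H, and let $r=\bar x_y$ and $\rho\in(0,1)$ be as in Lemma 1. Both sequences are well defined and decrease strictly to $r$. Moreover:*

*i) $(x_{\rm L}^{(k+1)}-r)/(x_{\rm L}^{(k)}-r)\to\rho$;*

*ii) $(x_{\rm G}^{(k+1)}-r)/(x_{\rm G}^{(k)}-r)\to0$;*

*iii) $0<x_{\rm G}^{(k)}-r<\rho^k(y-r)$ for every $k\ge1$.*

**Proof.** Let $x\in(r,y]$, and put $e=x-r$ and $p=\mathcal P(x)$.

*Step 1: The plain iteration.* We have $\mathcal J_1(x)-r=pe$ with $0<p<\rho<1$. Hence $x_{\rm L}^{(k)}$ decreases strictly to $r$, and its error ratio $\mathcal P(x_{\rm L}^{(k)})$ tends to $\rho$. This proves i).

*Step 2: The accelerated iteration.* Put $q=\mathcal P(\mathcal J_1(x))$. Since $r<\mathcal J_1(x)<x$, Lemma 1 gives $p<q<\rho$. The points $x$, $\mathcal J_1(x)$ and $\mathcal J_1(\mathcal J_1(x))$ equal $r+e$, $r+pe$ and $r+pqe$. So the fraction in (3) has numerator $p(1-p)(1-q)e^2$ and denominator

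$$(1-2p+pq)\,e=\big[(q-p)+(1-p)(1-q)\big]\,e>0. \tag{4}$$

Therefore

$$\boxed{\ \mathcal J_2(x)-r=\theta\,p\,e,\qquad \theta=\frac{q-p}{(q-p)+(1-p)(1-q)}\in(0,1).\ } \tag{5}$$

In particular, $0<\mathcal J_2(x)-r<\rho e$. By induction, $x_{\rm G}^{(k)}$ is well defined, decreases strictly to $r$, and satisfies iii). As $x\downarrow r$, both $p$ and $q$ tend to $\rho<1$, so $\theta\to0$. This proves ii). $\square$

This completes the proof of [1, Theorem 1]. Assumption A3 was not used. When it holds, $\rho=\mathcal J_1'(r)=-\lambda\mathcal G''(\bar x_y)$.

As an illustration, take $\mathcal G(x)=\log(1+x)$, $\lambda=1$ and $y=3/2$. Then $r=1$ and $\mathcal P(x)=1/(2+2x)$. At $x=y$ we have $p=1/5$, $q=5/21$ and $\theta=1/17$, so (5) gives the error $1/170$. Direct evaluation of (3) gives $11/10-8/85=171/170$, in agreement.

## 4 Three Applications of the Error Ratio

Theorem 1 does not depend on this section. The first application recovers the optimality statement that accompanies the theorem in [1]. The other two make the theorem quantitative.

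### 4.1 Global Optimality

The reduction of (2) to two candidates is due to Lu et al. [2]. It follows quickly from Lemma 1.

**Corollary 1.** *Under H, whichever of $0$ and $r$ has the smaller value of $\mathcal F_y$ is a global minimizer of (2). If instead A1–A3 hold and $\mathcal F_y'(a_0)\ge0$, then $0$ is a global minimizer.*

**Proof.** Since $\mathcal G\ge0=\mathcal G(0)$, we have $\mathcal F_y(0)\le\lim_{x\downarrow0}\mathcal F_y(x)$. Under H,

$$\mathcal F_y'(x)=(1-\mathcal P(x))(x-r),\qquad x>0,\ x\neq r.$$

The first factor is strictly increasing, and it is positive at the point $a<r$ used in Lemma 1. So there is $b\in[0,r)$ such that $\mathcal F_y$ increases on $(0,b)$, decreases on $(b,r)$, and increases on $(r,\infty)$. The first claim follows.

For the second claim, $\mathcal F_y''=1-\mathcal J_1'$ is continuous and strictly increasing. It is positive somewhere, because $\mathcal F_y'(x)>x-y\to\infty$ as $x\to\infty$. Either it changes sign at $a_0>0$, or it is positive throughout and $a_0=0$. In both cases $\mathcal F_y'\ge\mathcal F_y'(a_0)\ge0$ on $(0,\infty)$, so $0$ is a minimizer. $\square$

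This also solves (1), by the reduction used in [1]. For $\mathbf y_i\ne\mathbf 0$, the triangle inequality gives

$$\tfrac12\|\mathbf y_i-\mathbf z_i\|_2^2+\lambda\mathcal G(\|\mathbf z_i\|_2)\ge\mathcal F_{\|\mathbf y_i\|_2}(\|\mathbf z_i\|_2),$$

with equality when $\mathbf z_i$ is a non-negative multiple of $\mathbf y_i$. A scalar minimizer $x^*$ thus gives the optimal column $x^*\mathbf y_i/\|\mathbf y_i\|_2$. For $\mathbf y_i=\mathbf 0$, the optimal column is $\mathbf 0$.

### 4.2 A Non-Asymptotic Super-Linear Rate

Bounding a sum of error ratios and applying the arithmetic–geometric mean inequality is a known way to obtain rates of the form $(C/k)^k$. Wang, Chen and Xia [10, Theorem 3.2] use it, together with monotone chord slopes, for a different root-finding method. Here the sum telescopes.

**Corollary 2.** *Under H, for every $k\ge1$,*

$$x_{\rm G}^{(k)}-r\le\left(\frac{\rho^2}{\rho+(1-\rho)k}\right)^{k}(y-r).$$

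**Proof.** Let $p_j,q_j,\theta_j$ be the quantities in (5) at $x=x_{\rm G}^{(j)}$. Then

$$\theta_j=\frac{t_j}{1+t_j},\qquad\text{where}\quad t_j=\frac1{1-q_j}-\frac1{1-p_j}.$$

By (5), $r<x_{\rm G}^{(j+1)}<\mathcal J_1(x_{\rm G}^{(j)})$, so $0<p_0<q_0<p_1<q_1<\dots<\rho$. Hence $\sum_jt_j\le C$, where $C=\frac1{1-\rho}-1$. The arithmetic–geometric mean inequality and the concavity of the increasing function $t/(1+t)$ give

$$\Big(\prod_{j<k}\theta_j\Big)^{1/k}\le\frac1k\sum_{j<k}\frac{t_j}{1+t_j}\le\frac{C}{k+C}=\frac{\rho}{\rho+(1-\rho)k}.$$

The claim follows from $x_{\rm G}^{(k)}-r=(y-r)\prod_{j<k}p_j\theta_j$ and $p_j<\rho$. $\square$

### 4.3 The Stopping Criterion

Algorithm 2 of [1] stops at the first iterate $x$ for which the denominator in (3) has absolute value at most a tolerance $\tau>0$. It then takes $\hat x=\mathcal J_1(x)$ as its approximation of $r$.

**Corollary 3.** *Under H, the iteration stops after finitely many steps, and $0<\hat x-r<\rho\tau/(1-\rho)^2$.*

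**Proof.** Since $0<p<q<\rho$, we have

$$(1-\rho)^2<(1-p)^2<1-2p+pq<1.$$

By (4), the denominator is less than $e$, which tends to $0$, so the iteration stops. At that point $(1-\rho)^2e<\tau$ and $\hat x-r=pe$. $\square$

## 5 Comparison With Earlier Proofs

### 5.1 The Original Proof

The detailed proof in [1] is in an online supplement, which we have not consulted. Our comparison rests on the account in Sections 3.2 and 3.3 of that paper. There, the theorem is preceded by Property 1, Proposition 1 and Property 2, which contain thirteen assertions, four of them imported from [2]. Table 1 lists the ingredients and what replaces them.

**TABLE 1. Ingredients of the Two Proofs**

| In [1] | Here |
|---|---|
| Properties 1 and 2 | Lemma 1 |
| Convergence of the plain iteration, from [2] | $0<p<\rho$ |
| The limit of $\mathcal J_2$ at $\bar x_y$ | No separate step |
| A contraction estimate for $\mathcal J_2$ | $0<\theta<1$ in (5) |
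| The limit of $\mathcal J_2'$ at $\bar x_y$ | Not needed, since $\theta\to0$ in (5) |
| Assumption A3 | Not needed |

### 5.2 Proofs Based on Classical Root Finding

The local analyses [5], [6] do not by themselves give the theorem, because $y$ need not be close to $r$. The analysis in [6] also assumes that the equation is twice continuously differentiable, which here would require a third derivative of $\mathcal G$.

The shortest alternative we know adapts the convex secant argument of [9]. One first locates $r$, shows that it is a non-degenerate root, and analyzes the plain iteration. This corresponds to Lemma 1 and Step 1. One then has to

1. identify $\mathcal J_2(x)$ as the zero of the secant of $\mathcal F_y'$ through $x$ and $\mathcal J_1(x)$;
2. use convexity to show that this zero exists and does not cross $r$;
3. compare secant slopes with derivatives or subgradients to bound the error;
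4. show that these derivatives or subgradients converge to the slope at $r$.

That route is also short, so the saving over it is smaller than the saving over [1]. Still, the single identity (5) replaces all four steps, and the only limit it needs is the one already used for part i).

Our argument also uses less structure. The proof of Theorem 1 applies unchanged to any map $x\mapsto r+\mathcal P(x)(x-r)$ on $(r,y]$ for which $\mathcal P$ is positive and strictly decreasing with supremum below $1$. Such a map need not be concave or even continuous, so the convex secant argument does not cover it.

## 6 Conclusion

The convergence theorem of Zhang et al. follows from the monotonicity of the error ratio $\mathcal P$. The limit of this ratio is the linear rate of the plain iteration. Through (5), its monotonicity makes every accelerated step contract the error, and the existence of its limit makes the convergence super-linear. The theorem belongs to [1], and the use of error ratios for Aitken's transform is classical. What this paper adds is their combination with the splitting (4), which turns the local calculation into a complete global proof.
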